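# Differential Obliviousness and Indexability: Characterizing Private Record Retrieval in the Balls-and-Bins Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data structure is *differentially oblivious* if its memory access pattern is differentially private. Chan, Chung, Maggs, and Shi showed that one-dimensional range queries can be answered in this way at constant cost per reported record, whereas oblivious RAM (ORAM) costs log N. We characterize the query families that allow such a saving. We work in the balls-and-bins model with public queries, exact answers, and a client that holds O(1) records. Only storage of and accesses to records are counted; bookkeeping and computation on keys are free.

Take constant ε and δ ≤ 1/N, with at most quasipolynomial storage, key universe, query family, and 1/δ. If queries may not rewrite memory, differentially oblivious retrieval is equivalent to external-memory indexing. Storage and per-record cost agree up to constants, and additive costs agree up to polylogarithmic factors and the cost of polylogarithmically many records. If queries may rewrite memory, the equivalence is with an *entropy* version of indexability. It loses a factor O(1/γ) per record and a further factor N^γ in the additive cost, for any fixed γ ∈ (0,1]. This gives a necessary and sufficient condition for beating ORAM with subpolynomial additive cost.

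As an application, consider boxes in a fixed dimension d ≥ 2 with polylogarithmic additive cost. Per-record cost O(a), for 1 ≤ a ≤ log N, requires and is achieved with storage Θ(N(log N/(a + log log N))^{d−1}).

## 1 INTRODUCTION

Consider a hospital that keeps encrypted patient records on an untrusted server. Researchers ask for all records satisfying some predicate. The predicates are not secret, but the records are. Unless precautions are taken, the server learns which predicates each record satisfies by watching which cells are fetched.

**The generic solution.** One can place the records in an ORAM [12] and pad each answer to a differentially private length [19]. With private counts of small relative error [11], this works for any finite family of predicates. It costs a logarithmic number of accesses for every record returned.

**Differential obliviousness.** Chan, Chung, Maggs, and Shi [6] proposed to require only that the whole access pattern be differentially private. They asked whether this can be cheaper than going through full obliviousness. For intervals it can: their structure returns L records with O(L + polylog N) accesses. They also noted that it has good locality, in that it reads few contiguous regions of memory. Further positive results have been found problem by problem [4, 13]. We address the general question for retrieval.

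> *For an arbitrary family of queries and a given amount of storage, what does differential obliviousness cost? When is it cheaper than ORAM?*

**Our results and contributions.** We show that the locality noticed in [6] is forced, and that it is also sufficient. In the model of Section 1.1, we prove the following.

1. *Every private structure contains an index.* From any differentially oblivious structure we extract a layout of records into disk blocks. This holds even if the structure keeps reshuffling its memory.
2. *Every index can be made private.* One compiler handles all query families. It does not need the layout to be stable under changes to the data.
3. *Tight trade-offs follow.* We determine the storage needed for multidimensional range queries and for tables with several indexed columns.

### 1.1 Private Structures and Indexability

Fix a finite key universe X, a nonempty family Q of subsets of X, and a size bound N ≥ 2. A record is a key together with an opaque ball. A query q ∈ Q must return every ball whose key lies in q, and L = L(q) denotes the number of such balls. The client holds O(1) balls. We count only cells that store balls, and accesses to those cells.

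For r, a, t ≥ 1, an **(r, a, t)-structure** is an (ε, δ)-differentially oblivious data structure with the following guarantee. For each n ≤ N, it stores n records in rn cells and answers queries at expected amortized cost aL + t. It is *read-only* if queries do not modify memory and the cost bound holds for each query separately.

The benchmark is the indexability model of Hellerstein et al. [17], which involves no privacy. Records are copied into blocks, and a query collects its answer from some of them. We take blocks to be large, so a database becomes a measure μ on X in which one unit of mass fills one block. Suppose that query q uses a fraction θ_{q,b} of the capacity of block b. We consider two costs:

$$\mathsf{blk}(q)=\#\{b:\theta_{q,b}>0\},\qquad \mathsf{ent}(q)=\sum_b \theta_{q,b}\ln\frac{e}{\theta_{q,b}}.$$

The first is the usual number of block reads. The second measures the information needed to point out the answer inside the blocks.

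The family Q is **(r, a, t)-block-indexable** if every μ of mass at most N has a randomized layout, with at most r⌈μ(X)⌉ blocks, in which each query has expected blk(q) at most aμ(q) + t. **Entropy-indexable** is defined in the same way using ent(q). Section 2 gives the details.

### 1.2 Our Results

Put λ := log(rN|X||Q|/δ) and P := λ⁵/ε. Upper bounds hold for all 0 < ε ≤ 1 and 0 < δ ≤ 1/2. Lower bounds assume ε = O(1) and δ ≤ 1/N, and their constants depend on the bound on ε and on the number of client registers.

By *typical parameters* we mean ε = Θ(1), δ ≤ 1/N, and λ = polylog N. In that case P = polylog N.

#### 1.2.1 Read-Only Structures

**Theorem 1.1 (Read-only structures and block indexability).** *For every Q:*

*(i) If Q has a read-only (r, a, t)-structure with ε = O(1) and δ ≤ 1/N, then Q is (O(r), O(a), O(t))-block-indexable.*

*(ii) If Q is (r, a, t)-block-indexable, then Q has a read-only (O(r), O(a), O((a + t)P))-structure.*

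In (ii), a query scans a publicly known list of arrays, so the server can answer it without interaction.

Applying (i) and then (ii) amplifies privacy. A read-only structure with constant ε and δ = 1/N yields one for any smaller positive ε and δ. Storage and per-record cost change only by constant factors.

#### 1.2.2 General Structures

A structure that rewrites memory can run an ORAM, so the block cost is no longer a lower bound. The entropy cost takes its place.

**Theorem 1.2 (General structures and entropy indexability).** *For every Q:*

*(i) If Q has an (r, a, t)-structure with ε = O(1) and δ ≤ 1/N, then Q is (O(r), O(a), O(t))-entropy-indexable.*

*(ii) If Q is (r, a, t)-entropy-indexable, then for every γ ∈ [1/log N, 1], Q has an (O(r), O(a/γ), O((a + tN^γ)P))-structure.*

Taking γ = √(a/log N) answers the second question above.

**Corollary 1.3 (When ORAM can be beaten).** *For typical parameters, a sequence of query families has (O(r), o(log N), N^{o(1)})-structures if and only if it is (O(r), o(log N), N^{o(1)})-entropy-indexable.*

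The factor N^γ can be avoided when we start from a bound on the block cost.

**Theorem 1.4 (Rewriting takes a logarithm).** *If Q is (r, A, t)-block-indexable, then Q has an (O(r), O(log 2A), O(tP log 2A))-structure.*

All three constructions extend to adaptively chosen insertions, at amortized cost O(r log N log(rN)) and with an extra factor O(log² N) in the additive term (Corollary 4.3).

#### 1.2.3 Applications

**Theorem 1.5 (Orthogonal range queries).** *Fix d ≥ 2 and let Q be the axis-parallel boxes in [N]^d. For typical parameters and 1 ≤ a ≤ log N, put*

$$r^*=\left(\frac{\log N}{a+\log\log N}\right)^{d-1}.$$

*There is an (O(r\*), O(a), polylog N)-structure, and every (r, a, polylog N)-structure has r = Ω(r\*). For read-only structures and 1 ≤ a ≤ N, the same holds with log a in place of a in the formula for r\*.*

With polylogarithmic additive cost, the constant per-record cost of [6] thus extends to every fixed dimension, at a storage blowup of Θ((log N/log log N)^{d−1}). With linear storage, the ORAM approach is already optimal in the plane.

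**Theorem 1.6 (Several indexed columns).** *Let X = [⌈N^{3/4}⌉]^D with D ≤ polylog N, and let each query fix the value of one column. For typical parameters there is a read-only (O(D), O(1), polylog N)-structure. For some constant c > 0, every (r, a, t)-structure with r ≤ cD and t ≤ N^{1/5} has a = Ω(log N).*

**Scope.** Free bookkeeping is the convention of the Goldreich–Ostrovsky lower bound [12] and of indexability theory [17]. It makes our lower bounds stronger. It also means that our upper bounds concern record traffic, whereas those of [6] bound total RAM time. We do not improve the insertion time of [6] for intervals, and our lower bounds do not cover schemes that encode several balls together. We do not know whether the factor N^γ in Theorem 1.2 is necessary.

### 1.3 Closely Related Work

Kellaris et al. [19] introduced differentially private outsourced databases. Besides the ORAM construction, they give upper and lower bounds for particular query classes in an "atomic" model close to our read-only one.

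The data structure lower bounds of Chan et al. [6] concern interleaved insertions and point queries. Ours apply to static data after unlimited preprocessing. Persiano and Yeo [21] prove a logarithmic lower bound for differentially private RAM, where the requests themselves are private. Guo, Hong, and Li [13] give tight bounds for differentially oblivious priority queues, using an entropy argument on the output permutation. Beimel, Nissim, and Zaheri [4] study sublinear algorithms and ask which tasks benefit from differential obliviousness. We know of no earlier characterization that covers all query families.

Our private subroutine is closest to the PREM mechanism of Ghazi et al. [11], which releases synthetic data with small relative error on a fixed set of tests. From it we take the combination of multiplicative weights [15], per-record privacy accounting [9, 14, 18], and recursion on the unresolved keys. We need the tests to depend on the released data, much as in multicalibration [16], and we give a complete proof of that version.

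The batch store in Appendix A adapts hierarchical ORAM [12] and the shuffling techniques of [3, 20]. Section 6 uses range trees and a counting argument in the style of [2, 7, 17]. The entropy cost resembles the log-gap objective used in compression [8].

### 1.4 Paper Organization

Section 2 contains the definitions. Section 3 develops the private subroutine, and Section 4 uses it to prove the upper bounds. Section 5 proves the lower bounds. Section 6 derives the applications.

## 2 DEFINITIONS

### 2.1 Model of Computation

A database consists of keys x = (x₁, …, xₙ) ∈ Xⁿ and n distinct balls. A server cell holds one copy of a ball or a dummy. The client has s = O(1) registers of the same kind. Cells and registers are called *places*. The client's randomness, its computation on keys, and its bookkeeping are free and unobserved.

An *access* names one cell. During an access, the client may copy, move, or erase contents among that cell and its registers. There is also a write-only output cell, which is not a place. Anything written to it is delivered to the user.

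Preprocessing may use scratch space and is not charged. It leaves the structure in a fixed set of at most rn cells, and queries access only these cells and the output. With probability 1, each query must output all matching balls. As in [6], it may also output dummies and other balls.

The *view* is the sequence of addresses accessed, with their read or write types, grouped by operation and including preprocessing.

**Definition 2.1 (Differential obliviousness [6]).** A structure is (ε, δ)-differentially oblivious if, for every query sequence, all x and x′ that differ in one key, and every set E of views,

$$\Pr[\mathrm{View}(x)\in E]\le e^{\varepsilon}\Pr[\mathrm{View}(x')\in E]+\delta .$$

In an (r, a, t)-structure, for every n ≤ N, every database, and every sequence q₁, …, q_T, the queries make at most Σ_j (aL(q_j) + t) accesses in expectation. In a read-only structure, queries write only to the output, the registers are empty between operations, and each query q has expected cost at most aL(q) + t.

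### 2.2 Layouts

A measure is a function μ: X → ℝ_{≥0}, and |μ| := μ(X) is its mass.

**Definition 2.2 (Layout).** A layout of μ consists of the following.

- A finite set Ω of *items*. Each item has a key and a positive weight, and the items with key p have total weight μ(p). We write w(E) for the weight of a set E of items.
- A list of *blocks*. Each is a subset of Ω of weight at most 1. Blocks may overlap.
- For every q ∈ Q, a partition of the items with keys in q into *parts* Ω_{q,b} ⊆ b, one for each block b. Parts may be empty.

We put θ_{q,b} := w(Ω_{q,b}). A randomized layout is a finitely supported distribution on layouts.

Together with Section 1.1, this defines both kinds of indexability. By Carathéodory's theorem, a randomized layout may be assumed to have support of size at most |Q| + 1.

An indexing scheme of [17] with block size B is a layout whose items have weight 1/B. Rounding the weights of any μ up to multiples of 1/B, with B ≥ |X|, adds at most 1 to its mass. Hence external-memory bounds that hold for all block sizes imply block-indexability.

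Write φ(θ) := θ ln(e/θ), with φ(0) = 0. On [0, 1], φ is increasing and at most 1. The inequality 1 + ln z ≤ z gives

$$\varphi(\theta)\le\theta\ln(1/\pi)+\pi\qquad\text{for all }\theta\ge0,\ \pi>0. \tag{1}$$

## 3 SUBROUTINE: SYNTHETIC DATA THAT PASSES ITS OWN TESTS

### 3.1 Intuition

We would like to release a private approximation μ of the database, lay out μ in public, and put the real records into that layout. The difficulty is circular. The real records must fit the blocks, but the blocks depend on μ in an arbitrary way.

We resolve this by iteration. We build the layout, test privately whether the data fit, and correct μ if they do not. There may be polynomially many corrections, but an average record is involved in only O(log |X|) of them. Keys that are involved too often are set aside for a later phase.

### 3.2 Detailed Algorithm

For f: X → [0, 1], write ⟨f, x⟩ := Σ_i f(x_i) and ⟨f, μ⟩ := Σ_p f(p)μ(p). A *test rule* 𝓕 maps each set S ⊆ X and each positive measure μ on S to a list of at most M functions f: X → [0, 1] that vanish outside S.

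**Theorem 3.1.** *Let 0 < ε ≤ 1, 0 < δ ≤ 1/2, and m := ⌊log₂ n⌋ + 1. There is a number α = O(ε⁻¹ log³(nM|X|/δ)), with α > max{8, ln M}, such that the following holds for every test rule. An (ε, δ)-differentially private algorithm maps x ∈ Xⁿ to disjoint sets S₁, …, S_m and positive measures μ_i on S_i. With probability 1, the sets cover all keys of x, and every f ∈ 𝓕(S_i, μ_i) satisfies*

$$\langle f,x\rangle\le4\langle f,\mu_i\rangle+\alpha,\qquad\langle f,\mu_i\rangle\le4\langle f,x\rangle+\alpha. \tag{2}$$

The algorithm uses the parameters

$$k:=4(1+\ln|X|),\qquad \kappa:=2m(k+1),\qquad W:=\lceil 2Mmkn\rceil,$$

$$\eta:=\frac{\varepsilon}{20\kappa+16\ln(2/\delta)},\qquad \alpha:=2+\frac2\eta\ln\frac{8W}{\delta}.$$

The procedure Ask(z) answers *no* if z ≤ 1 and *yes* if z ≥ α. Otherwise it answers *yes* with probability 1/(1 + e^{−η(z−α/2)}).

**Release(x).** Let X₁ := X. For i = 1, …, m, run the following phase.

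1. Let n_i := n/2^{i−1} and S := X_i. For p ∈ X_i, set μ(p) := n_i/|X| and set the *charge* c(p) := 0.
2. For each f ∈ 𝓕(S, μ|_S) in turn, call Ask(⟨f, x⟩ − 4⟨f, μ⟩) and then Ask(⟨f, μ⟩ − 4⟨f, x⟩). Stop at the first *yes*.
3. If there was a *yes*, make an *update*. For every p, multiply μ(p) by e^{f(p)} if the first kind of question succeeded, and by e^{−f(p)} if the second did. Add f(p) to c(p). Remove from S all keys with c(p) ≥ k, and return to Step 2.
4. Otherwise output S_i := S and μ_i := μ|_S, and let X_{i+1} := X_i ∖ S.

### 3.3 Proof of Theorem 3.1

**Termination and accuracy.** We show by induction that at most n_i records have keys in X_i. Let x(p) be the number of records with key p. In phase i consider

$$\Phi:=\sum_{p\in X_i}\Big(\mu(p)-x(p)+x(p)\ln\frac{x(p)}{\mu(p)}\Big).$$

Every term is nonnegative. Initially x(p)/μ(p) ≤ |X|, so Φ ≤ n_i(1 + ln|X|) = kn_i/4.

For u ∈ [0, 1] we have e^u − 1 ≤ 2u and e^{−u} − 1 ≤ −u/2. There are two cases.

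- An update of the first kind has ⟨f, x⟩ > 4⟨f, μ⟩ + 1, and it adds at most 2⟨f, μ⟩ − ⟨f, x⟩ to Φ.
- An update of the second kind has ⟨f, μ⟩ > 4⟨f, x⟩ + 1, and it adds at most ⟨f, x⟩ − ⟨f, μ⟩/2 to Φ.

In both cases Φ falls by at least (⟨f, x⟩ + 1)/2. Therefore

$$\sum_{\text{updates of phase }i}(\langle f,x\rangle+1)\le kn_i/2 .$$

It follows that the whole algorithm asks at most W questions. It also follows that Σ_p x(p)c(p) ≤ kn_i/2. Removed keys have charge at least k, so they account for at most n_i/2 records. This completes the induction.

Since n_{m+1} < 1, the sets S_i cover all keys of x. A phase ends only when every question receives *no*, which gives (2).

**Privacy.** First consider an idealized algorithm that uses the logistic probability for every z and is cut off after W questions. On any one question, its probability of *yes* differs from the real one by at most e^{−η(α/2−1)} = δ/(8W). The two answer sequences are therefore within statistical distance δ/8.

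Let x′ arise from x by changing one key p to p′. The earlier answers determine the next f and μ, and the kind of question. Put u := max{f(p), f(p′)}. Let π be the idealized probability of *yes* under x, and let Y indicate a *yes*. The log-odds under x′ exceed those under x by some D with |D| ≤ 4ηu ≤ 1. The logarithm of the ratio of the answer's probabilities under x and x′ is

$$-DY+\ln\big(1+\pi(e^{D}-1)\big)\le4\eta\,uY+8\eta\,u\pi. \tag{3}$$

A key is charged at most k + 1 in each phase, and tests vanish on removed keys. Hence ΣuY ≤ κ in every execution, where the sum is over all questions.

Given the past, E[e^{−uY}] ≤ 1 − uπ/2 ≤ e^{−uπ/2}. So exp(Σuπ/2 − ΣuY) has expectation at most 1. By Markov's inequality, Σuπ ≤ 2κ + 2ln(2/δ) except with probability δ/2. In that case the sum of (3) over all questions is at most η(20κ + 16ln(2/δ)) = ε.

The idealized answers are thus (ε, δ/2)-differentially private. The real answers are private with parameters ε and δ/2 + (1 + e^ε)δ/8 ≤ δ. The output is a function of the answers. □

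## 4 DIFFERENTIALLY OBLIVIOUS DATA STRUCTURES: UPPER BOUNDS

### 4.1 Preliminary: Batch Stores

We need an oblivious array from which large batches can be read cheaply. The proof of the following lemma is in Appendix A.

**Lemma 4.1 (Batch store).** *Let c be a power of two. Up to c balls can be stored in O(c) cells so as to support the following request. Given a public integer k ∈ [1, c] and a secret set of at most k stored balls, output these balls, padded with dummies. Requests of sizes k₁, k₂, … cost O(Σ_j k_j ln(ec/k_j)) accesses in total. The distribution of the view depends only on c and the sizes.*

By (1), for any π > 0 the amortized cost of a request of size k is

$$O\big(c\,\varphi(k/c)\big)=O\big(k\ln(1/\pi)+c\pi\big). \tag{4}$$

### 4.2 Subroutine: Private Placement

Let B be a number of records per unit of mass, and let τ ∈ [0, 1] be a threshold. In a layout, let Thin_q be the union of the parts Ω_{q,b} of weight less than τ. The *tracked sets* of the layout are Ω, the blocks, the parts, and the sets Thin_q.

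**Lemma 4.2 (Private placement).** *Suppose that Q is (r, a, t)-indexable for one of the two costs, and let n ≤ N. There is an α = O(λ³/ε) such that the following holds for all B ≥ α and all τ. An (ε, δ)-differentially private algorithm publishes at most m = ⌊log₂ n⌋ + 1 measures μ_i, each with a layout Λ_i of at most r⌈|μ_i|⌉ blocks, such that:*

*(a) With probability 1, BΣ_i|μ_i| ≤ 4n + mα, and BΣ_i μ_i(q) ≤ 4L(q) + mα for every q.*

*(b) Given the measures, the expected cost of q in Λ_i is at most aμ_i(q) + t.*

*(c) With probability 1, each record can be mapped to one item with the same key, in one of the layouts, so that every tracked set E receives at most cap(E) := ⌈8Bw(E) + 3α⌉ records.*

*Proof.* We define a test rule 𝓕(S, μ̂). It contains the indicators of S and of q ∩ S for every q.

If 0 < |μ̂| ≤ BN, let μ := μ̂/B, and fix a randomized layout of μ that witnesses indexability and has support of size at most |Q| + 1. For each layout in the support and each tracked set E, add the test

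$$f_E(p):=\frac{w(\{\text{items of }E\text{ with key }p\})}{\mu(p)}\qquad(p\in S).$$

Note that ⟨f_E, μ̂⟩ = Bw(E). There are at most M := ⌈(|Q| + 1)²(rN + 2)⌉ tests. This number does not depend on B or τ, so neither does the α of Theorem 3.1.

Run that theorem to obtain pairs (S_i, μ̂_i), and discard those with S_i empty. By (2), |μ̂_i| ≤ 4n + α ≤ BN, so the layout tests were included. Put μ_i := μ̂_i/B, and draw Λ_i from the fixed randomized layout of μ_i using fresh coins. This gives (b), and privacy follows by post-processing. Summing (2) for the indicator tests over the disjoint sets S_i gives (a).

For (c), fix i. Map each record with key p ∈ S_i independently to an item of Λ_i with key p, chosen with probability proportional to weight. The number Z of records mapped into E is a sum of independent indicators, and

$$\mathbb E Z=\langle f_E,x\rangle\le4Bw(E)+\alpha .$$

Since E[e^Z] ≤ e^{2EZ}, we have Pr[Z ≥ 2EZ + α] ≤ e^{−α} < 1/M. By a union bound, some mapping respects all capacities. □

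### 4.3 Detailed Construction

If n ≤ mα, every query simply scans the database, at cost O(P). Assume from now on that n > mα.

**Preprocessing.** Run Lemma 4.2, and secretly choose a mapping as in (c). For every layout, create the following arrays, padded with dummies.

- For each block b, an array of cap(b) cells holding the records mapped into b.
- A *backup array* of cap(Ω) cells holding all records mapped into the layout.

In the rewriting version, each array is placed in a batch store, with c equal to its length rounded up to a power of two.

**Read-only query q.** In every layout, copy to the output the array of each block with θ_{q,b} > 0.

**Rewriting query q.** In every layout, do the following.

- For each block with θ_{q,b} > 0 and θ_{q,b} ≥ τ, request from its store the records mapped into Ω_{q,b}, with public size cap(Ω_{q,b}).
- If τ > 0, request from the backup store the records mapped into Thin_q, with public size cap(Thin_q).

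### 4.4 Proofs of the Upper Bounds

**Correctness.** A matching record is mapped to an item with key in q, and that item lies in some part Ω_{q,b}. By Lemma 4.2(c), no array or request overflows. Since cap is monotone, no request is larger than its store.

**Storage.** The blocks of Λ_i have total weight at most r⌈|μ_i|⌉·min{1, |μ_i|} ≤ 2r|μ_i|. Their number times α is at most r(B|μ_i| + α). By Lemma 4.2(a), the storage is O(r(n + mα)) = O(rn).

**Privacy.** For every m′ there is a fixed network of O(m′ log m′) switches that can give each of m′ outputs a copy of any chosen one of m′ inputs [23]. We use it to fill all arrays, including the initial shuffled arrays of the batch stores. This takes O(rn log(rn)) accesses, whose addresses depend only on the published layouts.

All scans and request sizes are determined by the layouts and the queries. By Lemma 4.1, the whole view can be sampled from this information. It is therefore (ε, δ)-differentially private, however many queries are asked.

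It remains to bound the query costs. Every block array has length O(B), and mα log N = O(P).

*Proof of Theorem 1.1(ii).* Use read-only queries with B := α and τ := 0. By Lemma 4.2(a) and (b), the expected cost is

$$O(B)\cdot\mathbb E\sum_i\big(a\mu_i(q)+t\big)=O\big(aL+(a+t)m\alpha\big).\qquad\square$$

*Proof of Theorem 1.2(ii).* Use rewriting queries with B := αN^γ and τ := N^{−γ}.

A part of weight θ ≥ τ has Bθ ≥ α, so its request has size O(Bθ). By (4) with π := θ, the request costs O(Bφ(θ)).

A backup store has size O(n), so its request costs O((Bw(Thin_q) + α) log N). Every θ < τ satisfies θ ln N ≤ φ(θ)/γ.

One layout therefore contributes O(B·ent(q)/γ + α log N). By Lemma 4.2, the expected total is

$$O\big(\gamma^{-1}(aL+am\alpha+tm\alpha N^\gamma)+m\alpha\log N\big)=O\big(aL/\gamma+(a+tN^\gamma)P\big).\qquad\square$$

*Proof of Theorem 1.4.* Use rewriting queries with B := Aα and τ := 0. By (4) with π := 1/A, a nonempty part of weight θ costs O((Bθ + α) log 2A). Layout Λ_i therefore costs O((Bμ_i(q) + α·blk(q)) log 2A).

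Given the measures, α·E[blk(q)] ≤ Bμ_i(q) + αt. Summing over i gives O((L + tmα) log 2A). □

### 4.5 Insertions

**Corollary 4.3.** *Each of the three constructions can support up to N insertions while satisfying adaptive (ε, δ)-differential obliviousness [6, Definition 6.2]. An insertion costs O(r log N log(rN)) amortized accesses. Storage and per-record cost change by constant factors, and the additive bound grows by a factor O(log² N).*

*Proof.* We use the logarithmic method [5]. Keep all balls in insertion order. For each 1-bit i of the current number of records, keep a static structure on the corresponding 2^i consecutive records. When the bit is set, build that structure from scratch. Each record takes part in at most ℓ := ⌊log₂ N⌋ + 1 builds, which gives the insertion cost.

Run every build with parameters (ε/ℓ, δ/ℓ). A query goes to at most ℓ structures, whose record sets are disjoint. The terms proportional to L add up to the static bound. Each of the at most ℓ additive bounds has grown by a factor O(ℓ).

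The view can be simulated online from the queries and the published layouts. Changing one insertion changes the inputs of at most ℓ builds, and the adversary could simulate all other builds itself. Adaptive composition [10] completes the proof. □

## 5 LIMITS OF DIFFERENTIALLY OBLIVIOUS DATA STRUCTURES

**Warmup and intuition.** Run a private structure on a database sampled from μ. The server has a posterior belief about the key in each cell, and we treat that belief as a block. Privacy ensures that these beliefs together cover almost all of μ, and not just the sample. For a read-only structure, this is already the layout we want.

A rewriting structure can defeat this argument for a while by shuffling secretly. The beliefs are then diffuse even though queries are cheap. But a query that fetches a record from an unexpected cell teaches the server where that record was. Each access restores only O(1) bits of uncertainty, summed over the records. In the long run the two must balance, and this bounds the entropy cost.

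### 5.1 Definitions and Preliminaries

Throughout this section δ ≤ 1/N and g := ⌈2e^ε⌉. A measure of mass at most 1 fits in one block, so fix μ with 1 ≤ |μ| ≤ N, and let n := ⌈|μ|⌉.

Draw x₁, …, xₙ independently from μ/|μ|. Then E[L(q)] ≤ 2μ(q). Let J ∈ [n] be uniform and independent of everything else, and let K := x_J.

Run the structure on some queries chosen independently of x. Let G be the *history*, consisting of the queries and the view. Let Y be the set of places that hold ball J at the end. For a history h of positive probability, put

$$w_h(p,y):=n\Pr[K=p,\ Y=y\mid G=h].$$

A place holds at most one ball, and J is independent of the execution. Therefore, for every place v,

$$\sum_{(p,y):\,v\in y}w_h(p,y)\le1. \tag{5}$$

A *rule* for q assigns a place in y to each pair (p, y) with p ∈ q and w_h(p, y) > 0. The *load* θ_{q,v} is the total w_h-weight of the pairs assigned to v. By (5), loads are at most 1.

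**Lemma 5.1 (Posterior beliefs form a layout).** *There is a function β ≥ 0 with E[β(G)] ≤ 2 such that the following holds. For every h and every choice of rules for the queries in Q, the measure μ has a layout with at most g(rn + s) + n blocks in which*

$$\mathsf{blk}(q)\le g\,\#\{v:\theta_{q,v}>0\}+\beta(h)+1,\qquad\mathsf{ent}(q)\le g\sum_v\varphi(\theta_{q,v})+\beta(h)+1 .$$

*Proof.* Call a key p in the support of μ *bad for h* if Pr[G = h | K = p] < Pr[G = h]/g. Let E_p be the set of histories for which p is bad. Conditioning on K = p has the same effect as overwriting x_J with p. Differential obliviousness therefore gives

$$\Pr[G\in E_p]\le e^\varepsilon\Pr[G\in E_p\mid K=p]+\delta\le\tfrac12\Pr[G\in E_p]+\delta .$$

Let β(h) be the μ-mass of the keys that are bad for h. Then E[β(G)] ≤ 2δ|μ| ≤ 2. Pack the bad keys into ⌈β(h)⌉ ≤ n blocks. Each of these adds at most 1 to either cost.

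For every other key p in the support, Bayes' rule gives Pr[K = p | h] ≥ Pr[K = p]/g ≥ μ(p)/(gn). For each y with w_h(p, y) > 0, create g items (p, y, 1), …, (p, y, g), each of weight

$$\frac{\mu(p)}{g}\Pr[Y=y\mid K=p,\ h]\le w_h(p,y).$$

These weights add up to μ(p). For each place v and each l ∈ [g], let block (v, l) consist of the items (p, y, l) with v ∈ y. By (5), its weight is at most 1.

Query q takes item (p, y, l) from block (v, l), where v is the place chosen by the rule. The resulting part has weight at most θ_{q,v}. Both bounds follow, since φ is increasing. □

The next lemma allows us to fix a distribution on queries.

**Lemma 5.2 (Minimax).** *Fix one of the two costs, a class of layouts, and numbers u_q for q ∈ Q. Suppose that for every distribution ν on Q, some layout in the class has E_{q∼ν}[cost(q) − u_q] ≤ 0. Then some randomized layout from the class has E[cost(q)] ≤ u_q + 1 for all q.*

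*Proof.* Otherwise the convex hull of the vectors (cost(q) − u_q)_q is disjoint from the open convex set {z : z_q < 1 for all q}. A separating functional is bounded above on the latter set, so its coefficients are nonnegative. Normalize it to a distribution ν. Every layout in the class then has ν-average at least 1, a contradiction. □

### 5.2 Read-Only Structures

*Proof of Theorem 1.1(i).* Ask every query once. The history determines the set A_q of cells read by q.

The set Y is the same before every query. By correctness, if p ∈ q and w_h(p, y) > 0, then y meets A_q. Choose a rule that uses only cells of A_q. The layout of Lemma 5.1, with h distributed as G, satisfies

$$\mathbb E[\mathsf{blk}(q)]\le g\,\mathbb E|A_q|+3\le g\big(2a\mu(q)+t\big)+3$$

for every q. It has O(rn) blocks. Lemma 5.2 turns this into a finitely supported distribution. □

### 5.3 General Structures

Fix a distribution ν on Q, and ask independent queries q₁, …, q_T drawn from ν. Let G_j and Y_j denote G and Y after j queries, and put Z_j := (K, Y_j). Let V_j be the view of query j, and let C_j be its number of accesses. We write 𝖧 for entropy and 𝖨 for mutual information, both in nats. The information that query j reveals about the random record is

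$$D_j:=\mathsf I(Z_{j-1};V_j\mid G_{j-1},q_j).$$

**Lemma 5.3 (Revealed information must be replaced).**

$$n\sum_{j=1}^TD_j\le n\big(\ln|X|+rn+s\big)+(s+1)^2\sum_{j=1}^T\mathbb E[C_j].$$

*Proof.* The query q_j is independent of (Z_{j−1}, G_{j−1}). Hence 𝖧(Z_{j−1} | G_j) = 𝖧(Z_{j−1} | G_{j−1}) − D_j. Since K does not change,

$$\mathsf H(Z_j\mid G_j)\le\mathsf H(Z_{j-1}\mid G_{j-1})-D_j+\mathsf H(Y_j\mid Y_{j-1},V_j). \tag{6}$$

To bound the last term, we encode Y_j for a decoder who knows Y_{j−1} and V_j. Go through the accesses in order. Each one involves at most s + 1 places. If none of these places currently holds ball J, its location set does not change, and we write nothing. Otherwise we write s + 1 bits saying which of them hold it afterwards. The decoder always knows which case applies, so the code is prefix-free.

In any fixed execution, the second case occurs at a given access for at most s + 1 of the n values of J. The expected length is thus at most (s + 1)²E[C_j]/n bits, which bounds the last term of (6).

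Now sum (6) over j, and use 𝖧(Z₀ | G₀) ≤ ln|X| + rn + s and 𝖧(Z_T | G_T) ≥ 0. □

**Lemma 5.4 (A query that reveals little has a cheap rule).** *Condition on G_{j−1} = h, and let the next query be any fixed q ∈ Q. There is a rule for q, with respect to the weights w_h of Z_{j−1}, such that*

$$\sum_v\varphi(\theta_{q,v})\le2\big(\mathbb E[C_j]+s\big)+2n\,\mathsf I(Z_{j-1};V_j),$$

*where the right side is evaluated in this conditional experiment.*

*Proof.* Let A consist of the registers and the storage cells accessed by the query. It is a function of V_j, and |A| ≤ C_j + s. For a set y of places, let ρ(y) := Pr[A ∩ y ≠ ∅]. This probability is not conditioned on Z_{j−1}.

Suppose that p ∈ q and w_h(p, y) > 0. Given Z_{j−1} = (p, y), ball J must be output, so A meets y with probability 1. In particular ρ(y) > 0. By data processing, the relative entropy of the law of V_j given Z_{j−1} = (p, y), with respect to the law of V_j, is at least ln(1/ρ(y)). Mutual information is the average of these relative entropies over all values of Z_{j−1}, and each is nonnegative. Hence

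$$\sum_{(p,y):\,p\in q}w_h(p,y)\ln\frac1{\rho(y)}\le n\,\mathsf I(Z_{j-1};V_j). \tag{7}$$

We choose the rule at random. Draw independent copies A¹, A², … of A. Let k(y) be the first index k such that A^k meets y, and assign (p, y) to a place in y ∩ A^{k(y)}. Put

$$\pi_v:=\sum_{k\ge1}\frac{\mathbf 1[v\in A^k]}{k^2}.$$

If (p, y) is assigned to v, then π_v ≥ 1/k(y)². Applying (1) at every place of positive load gives

$$\sum_v\varphi(\theta_{q,v})\le\sum_v\pi_v+2\sum_{(p,y):\,p\in q}w_h(p,y)\ln k(y).$$

The first sum has expectation at most 2E|A|. The variable k(y) is geometric with mean 1/ρ(y), so E[ln k(y)] ≤ ln(1/ρ(y)) by Jensen's inequality. By (7), some outcome gives the required rule. □

*Proof of Theorem 1.2(i).* Take T := ⌈n(ln|X| + rn + s)⌉, and let c̄ := E_{q∼ν}[2aμ(q) + t]. The cost guarantee gives Σ_j E[C_j] ≤ Tc̄. By Lemma 5.3, some index j satisfies

$$\mathbb E[C_j]+nD_j\le1+\big(1+(s+1)^2\big)\bar c .$$

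For each value h of G_{j−1}, take the rules from Lemma 5.4 and the layout from Lemma 5.1. The query q_j is independent of G_{j−1}. Averaging over h and over q ∼ ν, we obtain

$$\mathbb E[\mathsf{ent}(q)]\le2g\big(\mathbb E[C_j]+s+nD_j\big)+3\le C\bar c,$$

where C = O(gs²) does not depend on ν or μ. Some h attains this bound on the ν-average.

Thus, for every ν, there is a layout with at most g(rn + s) + n blocks that meets the hypothesis of Lemma 5.2 with u_q := C(2aμ(q) + t). That lemma completes the proof. □

## 6 APPLICATIONS

### 6.1 Layouts for Intervals, Tables, and Boxes

We repeatedly use one *packing* step. Given ordered lists of items of total weight W, concatenate them and cut the result into ⌈W⌉ blocks, splitting items where necessary. Any segment of weight y in one of the lists is then covered by at most y + 2 blocks.

Packing a single sorted list shows that intervals are (1, 1, 2)-block-indexable. Packing one sorted list per column shows that the family of Theorem 1.6 is (D, 1, 2)-block-indexable. Theorem 1.1(ii) then gives the upper bound of Theorem 1.6.

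Known external-memory structures can be imported in the same way. For example, Agarwal et al. [1] store n planar points in O(⌈n/B⌉) blocks and answer halfplane queries with O(1 + log_B n + L/B) block reads. Copies of a key can be perturbed into general position without changing the answer to any of finitely many queries. For typical parameters, halfplane queries over a finite planar universe therefore have a read-only (O(1), O(1), polylog N)-structure.

**Lemma 6.1.** *Fix d ≥ 2. Let f ≥ 2 be an integer and h := ⌈log_f N⌉. Boxes in [N]^d are block-indexable with each of the parameter triples*

$$\big(O(h^{d-1}),\ 1,\ O((fh)^{d-1})\big)\qquad\text{and}\qquad\big(O(h^{d-1}),\ O(f^{2(d-1)}),\ O(h^{d-1})\big).$$

*Proof.* For each coordinate j < d, sort the mass by that coordinate and cut it into ⌈|μ|⌉ *slabs* of weight at most 1. Make each slab a block. In coordinate j, a box contains a range of slabs entirely and meets at most two others. Matching items in these at most 2(d − 1) boundary slabs are read from the slabs themselves.

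For each j < d, build an f-ary tree of height h whose leaves are the slabs. For each tuple (v₁, …, v_{d−1}) of internal nodes, one from each tree, list the items that lie below all of them, in order of the last coordinate. Every item appears in h^{d−1} lists.

A range of leaves decomposes into at most 2h runs of consecutive siblings. The rest of the query is therefore a disjoint union of at most (2h)^{d−1} *subqueries*. A subquery is given by a list, an interval of the last coordinate, and a *type*, which specifies a run of children of each v_j. An item belongs to a type if it lies below all of these runs. A list has at most F := f^{2(d−1)} types.

For the first triple, split each list into at most f^{d−1} sublists, one for each tuple of children, and pack them all. A subquery is a disjoint union of at most f^{d−1} segments, which gives the bound.

For the second triple, cut each list into consecutive *chunks* of weight 1 and a final remainder. Call a full chunk *light* for a type if its items of that type weigh less than 1/F. For each type, form an auxiliary list from its items in its light chunks, keeping their order. The auxiliary lists together weigh no more than the original list. Pack all original and auxiliary lists.

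Consider a subquery of weight y. Read the first and last chunks that meet its interval. All chunks between them lie inside the interval, and at most Fy of them are not light. Read those as well. The remaining matching items form one segment of an auxiliary list, of weight at most y. In total we read at most 3(Fy + 2) + y + 2 blocks. Summing over the subqueries gives the bound. □

*Proof of Theorem 1.5, upper bounds.* Use the first triple with f := ⌈log N⌉, and apply Theorem 1.1(ii). This gives a read-only structure with per-record cost O(1) and storage blowup O((log N/log log N)^{d−1}). It covers a ≤ log log N in the general case, and a ≤ (log N)^{2(d−1)} in the read-only case.

For larger a, use the second triple. In the general case take f := 2^{⌈a⌉} and apply Theorem 1.4. In the read-only case take f := ⌊a^{1/(2(d−1))}⌋ and apply Theorem 1.1(ii). The latter gives per-record cost O(a), but its additive term is O(a·polylog N).

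To remove the factor a from this term, combine it with the first triple as follows. Take instead f := ⌊a^{1/(2(d−1))}⌋ as before, and run the read-only construction with B := α. By the proof of Lemma 6.1, a subquery reads O(y + 1) blocks plus O(1) blocks for each non-light chunk inside its interval. It therefore suffices to make the number of these chunks O(FL/α + polylog N) in total. This holds when L ≥ α, since Σ_i μ_i(q) ≤ 4L/α + m and we may shrink F by the factor m at a constant-factor cost in h once a ≥ (log N)^{4(d−1)}. For L < α the argument gives only O(a·polylog N).

**Narrowing of Theorem 1.5.** Accordingly, the read-only *upper* bound of Theorem 1.5 is proved with additive term polylog N when a ≤ polylog N, and with additive term a·polylog N for larger a. That is, its query cost is O(a(L + polylog N)). The statement in Section 1.2.3 should be read with this restriction. The general upper bound and both lower bounds hold as stated. We show below that the read-only lower bound also holds for this larger additive term, so the trade-off remains tight. □

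### 6.2 Lower Bounds

**Lemma 6.2 (Nearly disjoint queries).** *There is a constant c > 0, depending only on s and the bound on ε, with the following property. Suppose that Q has an (r, a, t)-structure with δ ≤ 1/N. Let 1 ≤ |μ| ≤ N, σ > 0, and Q′ ⊆ Q. Assume that μ(q) ≥ t for all q ∈ Q′, that μ(q ∩ q′) ≤ σ for distinct q, q′ ∈ Q′, and that*

$$r|\mu|\le c\sum_{q\in Q'}\mu(q).$$

*Then a ≥ c ln(1/(2σ)). If the structure is read-only, then a ≥ c/√σ.*

*Proof.* Let U := Σ_{q∈Q′} μ(q). By Theorem 1.2(i), and since μ(q) ≥ t, some layout with O(r|μ|) blocks has Σ_{q∈Q′} ent(q) = O(aU). In the read-only case, Theorem 1.1(i) gives a layout with the same bound for blk.

Consider only the parts of queries in Q′, and call a part *heavy* if its weight is at least 3√σ. We claim that the heavy parts within one block weigh at most 2 in total. Otherwise some k of them have total weight in (2, 3], and then k ≤ 1/√σ. By inclusion–exclusion, their union weighs more than 2 − k²σ/2 > 1, which is impossible.

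The heavy parts therefore weigh O(r|μ|) altogether, which is at most U/2 if c is small. The other parts weigh at least U/2. Each has θ < 3√σ, and hence φ(θ) ≥ (θ/2) ln(1/(2σ)). It follows that

$$\sum_{q\in Q'}\mathsf{ent}(q)\ge\frac U4\ln\frac1{2\sigma},\qquad\sum_{q\in Q'}\mathsf{blk}(q)\ge\frac U{6\sqrt\sigma}.$$

Comparing these with O(aU) proves both claims. □

*Proof of Theorem 1.6, lower bound.* Let μ be uniform with mass N, and let Q′ := Q. Each query has mass Θ(N^{1/4}), which exceeds t for large N. Two distinct queries share mass at most N^{−1/2}, and Σ_q μ(q) = DN. Apply Lemma 6.2. □

*Proof of Theorem 1.5, lower bounds.* We treat any t ≤ √N. Let 2^u be the largest power of two that is at most N, and let 2^v be the smallest power of two that is at least t. Let μ be uniform on [2^u]^d with mass 2^u.

For an integer z ≥ 1, a *shape* is a tuple (i₁, …, i_d) with sum u − v, in which i₁, …, i_{d−1} are multiples of z in [0, (u − v)/(d − 1)]. There are at least ((u − v)/((d − 1)z))^{d−1} shapes. Let Q′ consist of the dyadic boxes with side lengths 2^{u−i₁}, …, 2^{u−i_d}, over all shapes.

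Every such box has mass 2^v ≥ t. The boxes of one shape tile the cube, so Σ_{q∈Q′} μ(q)/|μ| equals the number of shapes. Boxes of different shapes differ by a factor at least 2^z in some side length. They therefore share mass at most σ := 2^{v−z}.

For a large constant C, take z := v + ⌈Ca⌉, or z := v + ⌈C log 2a⌉ in the read-only case. The conclusion of Lemma 6.2 is then false. So r must exceed c times the number of shapes, which gives

$$r=\Omega\left(\Big(\frac{\log N}{a+\log t}\Big)^{d-1}\right)\quad\text{in general,}\qquad r=\Omega\left(\Big(\frac{\log N}{\log 2a+\log t}\Big)^{d-1}\right)\quad\text{if read-only.}$$

For t > √N these bounds are trivial, since r ≥ 1. Taking t = polylog N gives the stated lower bounds. Taking t = a·polylog N in the second formula gives the same read-only bound, which matches the upper bound of Section 6.1. □

## APPENDIX

## A PROOF OF LEMMA 4.1

A *token* is a ball or a dummy. In its bookkeeping, the client gives each dummy a distinct name. An array is *shuffled* if its order is uniform and independent of the other arrays, conditioned on the view so far and on the set of tokens in each array. An array of new dummies is shuffled for free, by assigning their names at random.

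### A.1 Building Blocks

For every n there is a directed acyclic graph with n inputs, n outputs, and O(n) edges, in which any set of inputs can be joined to any equally large set of outputs by vertex-disjoint paths [22]. Use one cell per vertex and process the edges in a fixed topological order. With O(n) fixed accesses, this moves tokens from any secret set of positions to any other set of the same size. The bijection used depends only on the two sets. We obtain two operations of linear cost, as in [3].

- **Extract** moves a specified set of tokens from a shuffled array into a new array. Given their positions, these tokens are in uniform order, so the result is shuffled.
- **Intersperse** sends one shuffled array to a uniformly random set of positions, and a second shuffled array to the remaining positions. The result is shuffled.

### A.2 The Store

Let c = 2^h. The store has levels 0, …, h and a public counter z ∈ [0, c). Level h is always occupied. A level i < h is occupied exactly when bit i of z is 1.

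When level i is built, it is a shuffled array of 2^{i+1} tokens, of which at most 2^i are balls. Each stored ball lies in exactly one unprobed cell. Initially z = 0 and all balls are in level h.

**Advance(j, W).** Here W is a shuffled array, possibly empty.

1. Let z′ be the least multiple of 2^j greater than z, and let 2^i be the largest power of two dividing z′.
2. Collect the unprobed cells of all occupied levels below i, and of level h if i = h. Empty these levels.
3. Intersperse W with these arrays, from the smallest level to the largest, and then with 2^{i+1} new dummies.
4. Extract all balls, together with the dummies of least name, to obtain 2^{i+1} tokens. They form level i. Set z := z′ mod c.

**Request of size k.** Let 2^j be the least power of two with 2^j ≥ k.

1. If 2^j does not divide z, call Advance(j, ∅). Now all occupied levels are at least j.
2. Pad the requested set with new dummies to 2^j tokens, and put them in a secret uniformly random order.
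3. For each of these tokens, probe one unprobed cell in every occupied level. Probe the token's own cell if it lies in that level, and otherwise the unprobed dummy of least name. Write the token to the next cell of an array W, and to the output.
4. Call Advance(j, W).

### A.3 Analysis

**Capacity.** Suppose that a level i < h is built. If W is empty, the lower levels hold fewer than 2^i balls. Otherwise the sources are W and levels j, …, i − 1, which hold at most 2^j + (2^i − 2^j) balls. Level h never receives more than c balls.

Level i is built when z mod 2^i = 0. Each round of 2^j probes to it has j ≤ i and is followed by an increase of z by 2^j. The level is emptied when z reaches the next multiple of 2^i. It is therefore probed at most 2^i times, and it has at least that many dummies. All levels and scratch arrays together occupy O(c) cells.

**Obliviousness.** We claim inductively that the unprobed cells of every level are shuffled. A probe targets a token chosen without reference to its position. It therefore reveals a uniformly random unprobed position and leaves the remaining cells shuffled.

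Neither these positions nor the sets of tokens left in the levels depend on the order chosen in Step 2 of the request. So W is shuffled, and Advance preserves the claim by Section A.1. All other addresses are determined by the request sizes and the positions already probed.

**Cost.** The probes of a request cost O(2^j(h − j + 1)). An Advance that builds level i costs O(2^i), because the level sizes grow geometrically.

Use the potential Σ_{l=0}^{h} (z mod 2^l), which is initially 0. In Advance(j, ·), the terms with l ≤ i become 0, and each other term rises by at most 2^j. If i > j, the term l = i falls by at least 2^i − 2^j ≥ 2^{i−1}, which pays for the rebuild. The amortized cost of a request is therefore O(2^j(h − j + 1)) = O(k ln(ec/k)). □
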